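# Real Classical Shadows Beyond the Visible Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shadow channel of the real classical shadows protocol annihilates every antisymmetric observable, and Hingane and Koh [arXiv:2608.18935] show that this remains so under noise. Currents and spin chiralities therefore appear to need a complex measurement basis. We show that for pure states the existing real data suffice, up to one global sign, at a cost independent of the dimension $d$. For $\|A\|_\infty\le1$ and $\operatorname{tr}A^2\le B$, real Clifford snapshots give $|\langle A\rangle|$ to accuracy $\varepsilon$ from $O\big(p^{-2}(B\varepsilon^{-2}+\varepsilon^{-4})\big)$ copies, where $p$ is the depolarizing parameter of the noise. For the Haar ensemble we determine the optimal number of snapshots, over all estimators and up to absolute constants:

$$
\frac1{p^2}\left[\min\Big\{\frac B{\varepsilon^2},\,d\Big\}+\frac{\sqrt{\min\{1,\ 1-p+\varepsilon^2\sqrt d\}}}{\varepsilon^4}\right].
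$$

At moderate accuracy, real shadows thus match unitary shadows up to a constant on the very observables their channel annihilates. At high accuracy the cost is $d^{1/4}\varepsilon^{-3}$ without noise, and any fixed noise level raises the exponent from three to four.

## 1 Introduction

Classical shadows [1] predict many expectation values from randomized single-copy measurements. In the real version [2, 3] the random evolution is orthogonal, which lowers the variance for symmetric observables by up to a factor of two. Hingane and Koh [4] proved that this gain survives a known noise channel acting after the evolution.

The price is a smaller *visible space*: only symmetric observables have unbiased estimators. Section 7.5 of [4] illustrates the loss with the scalar spin chirality of a three-spin ground state. The chirality is $0.4330$, the real protocol returns exactly zero, and a complex basis is introduced to recover it.

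That ground state is pure, and the linear estimator makes no use of this. We therefore ask: *how many real snapshots of a pure state are needed to estimate an observable in the kernel of the shadow channel?* A state and its complex conjugate produce the same snapshots, so one overall sign is necessarily lost. We determine the cost of everything else.

### 1.1 Contributions

1. **A dimension-free estimator (Theorem 3.2).** For any orthogonal 3-design, including the real Cliffords, a quadratic statistic estimates $|\langle A\rangle|$ from $O\big(p^{-2}(B\varepsilon^{-2}+\varepsilon^{-4})\big)$ snapshots. A further logarithmic factor gives any list of expectation values with the correct relative signs (Lemma 2.4).
2. **The minimax rate (Theorem 4.2).** For the Haar ensemble we prove matching upper and lower bounds in all of $d,B,\varepsilon,p$, without logarithmic gaps. This is the main result.
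3. **Lower bounds for other ensembles (Proposition 3.4).** The first term of the rate also binds unitary shadows. Under fixed depolarizing noise, no non-adaptive choice of orthogonal evolutions avoids $\varepsilon^{-4}$.
4. **The chirality (Section 5).** Its magnitude in the example of [4] is recoverable from real data. On three sites of a large pure state it needs exponentially many real single-copy measurements, even adaptive ones.

### 1.2 Relation to prior work

The noise model is that of Koh and Grewal [5], and we take the variance of the linear estimator from [4]. The existing treatments of real shadows [2, 3, 4] reach the antisymmetric sector through complex bases, observables or evolutions.

Identifiability is known. Evans and Lai [6, Theorem 2.1] proved that $\operatorname{Re}(\psi\psi^\dagger)$ fixes $\psi$ up to phase and conjugation, and they also show that $4d-6$ generic real intensities suffice. Their intensities are exact and their goal is the whole vector. Our subject is the number of copies needed for individual expectation values, which can be far below $d$. We know of no earlier bound for this task.

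Grier, Pashayan and Schaeffer [7] combined purity with a quadratic estimator for *unitary* shadows, obtaining $O(\min\{B\varepsilon^{-2},\sqrt{Bd}\,\varepsilon^{-1}+\varepsilon^{-2}\})$. When $d\ge\varepsilon^{-4}$ and $B\gg d\varepsilon^2$, our noiseless rate is smaller than this bound, although it uses only real measurements. Estimating quadratic functionals from independent snapshots goes back to [1].

The optimal estimator uses outcomes that would be nearly forbidden if the state were real. That zeros of an intensity profile carry exceptional information is known from optical superresolution [8]. Here the zeros must first be located in high dimension, and undetected components of the state fill them in. This produces the factor $d^{1/4}$.

Our lower bounds use the second-moment method [9], and Proposition 5.1 adapts the purity-testing argument of [10]. The $\Omega(\sqrt d)$ bound for testing imaginarity [11] does not conflict with Theorem 3.2, which concerns a specified observable.

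### 1.3 Structure of the paper

Section 2 collects the tools. Section 3 (Part I) treats orthogonal 3-designs and Section 4 (Part II) the Haar ensemble. Section 5 returns to the chirality, and Section 6 concludes. Appendices A and B contain the deferred upper and lower bounds.

## 2 Preliminaries and Notation

Throughout, $d=2^n\ge4$, $2\le B\le d$ and $0<\varepsilon\le\frac14$. Transposes refer to the computational basis. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Frobenius and operator norms. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

### 2.1 Real classical shadows with noise

Each copy of $\rho$ undergoes a random $U\in\mathbb O(d)$, then a known channel $\mathcal E$, then a computational-basis measurement with outcome $b$. The *snapshot* is $vv^\top$, where $v=U^\top|b\rangle$. Put

$$
\beta=\sum_b\langle b|\mathcal E(|b\rangle\langle b|)|b\rangle,\qquad p=\frac{\beta-1}{d-1},\qquad S=\frac{\rho+\rho^\top}2,\qquad \sigma=pS+(1-p)\frac Id .
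$$

We assume $\beta>1$, so that $0<p\le1$. By *depolarizing noise* we mean $\mathcal E(\rho)=p\rho+(1-p)I/d$.

**Fact 2.1** ([4, Sections 3.1–3.2]). *For an orthogonal 3-design, $\hat\rho=\frac{d+2}{2p}\big(vv^\top-\frac Id\big)+\frac Id$ has mean $S$. For every real matrix $X$,*

$$\operatorname{Var}[\operatorname{tr}(X\hat\rho)]\le\frac5{2p^2}\|X\|_2^2 .$$

For the Haar ensemble, the whole distribution of a snapshot depends on the noise only through $p$.

**Lemma 2.2 (Law of a snapshot).** *If $U$ is Haar distributed, then $v$ has density $d\,v^\top\sigma v$ with respect to the uniform measure on the sphere.*

*Proof.* Let $M_b=\mathcal E^*(|b\rangle\langle b|)$ and $m_b=\langle b|M_b|b\rangle$. Outcome $b$ has probability $\operatorname{tr}(\rho\,U^\top M_bU)$. Condition on $U^\top|b\rangle=v$. Averaging over the stabilizer of $v$ replaces $U^\top M_bU$ by

$$m_bvv^\top+\frac{\operatorname{tr}M_b-m_b}{d-1}(I-vv^\top).$$

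Since $\sum_bm_b=\beta$ and $\sum_b\operatorname{tr}M_b=d$, these operators sum to $dp\,vv^\top+(1-p)I$. Finally, $v^\top\rho v=v^\top Sv$. ∎

Under depolarizing noise the probability of $b$ given $U$ is $v^\top\sigma v$. The snapshot is then a sufficient statistic for the full record $(U,b)$.

### 2.2 Antisymmetric observables and pure states

Let

$$\mathcal A_B=\{A:\ A=A^\dagger=-A^\top,\ \|A\|_\infty\le1,\ \operatorname{tr}A^2\le B\}.$$

Each such $A$ equals $-iK$ with $K$ real and antisymmetric. For a suitable global phase, a pure state is $\psi=x+iy$ with real orthogonal vectors $x,y$ and $\lambda:=|y|^2\le\frac12$. Then

$$
S=xx^\top+yy^\top,\qquad a:=\langle A\rangle=2x^\top Ky. \tag{1}
$$

Although $\operatorname{tr}(AS)=0$, the expectation value reappears at second order.

**Lemma 2.3 (Quadratic identity).** *For a pure state, $\langle A\rangle^2=2\operatorname{tr}(ASAS)$.*

*Proof.* Expand $S=(\rho+\rho^\top)/2$. Purity gives $\operatorname{tr}(A\rho A\rho)=a^2$ and $\operatorname{tr}(A\rho^\top A\rho^\top)=(-a)^2$. Each cross term contains the factor $\psi^\top A\psi$, which vanishes by antisymmetry. ∎

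It suffices to study the magnitude of one observable, because magnitudes determine relative signs.

**Lemma 2.4 (Only one sign is lost).** *Suppose $N$ snapshots estimate $|\langle A\rangle|$ within $\varepsilon$ with probability $3/4$, for any given $A\in\mathcal A_B$. Then for $A_1,\dots,A_M\in\mathcal A_B$, a total of $N\lceil8\ln(2M^2/\delta)\rceil$ snapshots give estimates such that, with probability $1-\delta$,*

$$\min_{\pm}\max_i|\hat a_i\pm\langle A_i\rangle|\le4\varepsilon .$$

*Proof.* Write $a_i=\langle A_i\rangle$. The observables $(A_i\pm A_j)/2$ lie in $\mathcal A_B$. By Hoeffding's inequality and a union bound, medians over independent groups estimate all $\mu^\pm_{ij}=|a_i\pm a_j|/2$ within $\varepsilon$, with probability $1-\delta$.

Let $k$ maximize $\hat\mu^+_{kk}$, so that $|a_k|\ge|a_i|-2\varepsilon$ for all $i$. Set $\hat a_i=\hat\mu^+_{ki}-\hat\mu^-_{ki}$. With $\operatorname{sgn}0=1$, this is within $2\varepsilon$ of $\operatorname{sgn}(a_k)\operatorname{sgn}(a_i)\min\{|a_k|,|a_i|\}$, which is within $2\varepsilon$ of $\operatorname{sgn}(a_k)a_i$. ∎

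Symmetric parts are covered by Fact 2.1. A list of general observables is therefore predicted either entirely for $\psi$ or entirely for $\bar\psi$.

## 3 Part I: Orthogonal 3-Designs

**Setting 3.1.** The state is pure, $A\in\mathcal A_B$, and the evolutions are drawn independently from an orthogonal 3-design.

### 3.1 Estimator and sample complexity

**Theorem 3.2 (Dimension-free estimation).** *Let $\hat S_1,\hat S_2$ be the means of $\hat\rho$ over two batches of $m$ snapshots, and let $T=2\operatorname{tr}(A\hat S_1A\hat S_2)$. Then*

$$
\mathbb E\,T=\langle A\rangle^2,\qquad \operatorname{Var}T\le\frac{20}{p^2m}+\frac{25B^2}{p^4m^2}.
$$

*If $m\ge p^{-2}(15B\varepsilon^{-2}+160\varepsilon^{-4})$, then $\sqrt{\max\{T,0\}}$ is within $\varepsilon$ of $|\langle A\rangle|$ with probability at least $3/4$.*

*Proof.* Put $Z_j=\hat S_j-S$ and $s_0=5/(2p^2m)$. Fact 2.1 gives $\mathbb E[(\operatorname{tr}XZ_j)^2]\le s_0\|X\|_2^2$ for real $X$. By Lemma 2.3,

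$$T-a^2=2\operatorname{tr}(ASAZ_1)+2\operatorname{tr}(ASAZ_2)+2\operatorname{tr}(AZ_1AZ_2).$$

The three terms are centred and uncorrelated. The matrix $ASA$ is real with $\|ASA\|_2\le1$, so each of the first two has variance at most $4s_0$.

Conditioning on $Z_1$ bounds the variance of the third by $4s_0\,\mathbb E\|KZ_1K\|_2^2$. The entries of $KZ_1K$ are $-k_i^\top Z_1k_j$, where the $k_i$ are the columns of $K$. Hence

$$\mathbb E\|KZ_1K\|_2^2\le s_0\sum_{i,j}|k_i|^2|k_j|^2\le s_0B^2 .$$

This proves the variance bound. For the stated $m$ it is below $\varepsilon^4/4$, so $|T-a^2|\le\varepsilon^2$ with probability $3/4$. Taking square roots finishes the proof. ∎

**Remark 3.3 (Nearly pure states).** The variance bound does not use purity. Suppose $\rho$ has top eigenvalue $1-\eta_0$ with eigenvector $\psi$. Then $\rho-\psi\psi^\dagger$ has trace norm $2\eta_0$ and Frobenius norm at most $\sqrt2\eta_0$. Comparing both quantities with their values at $\psi$ gives

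$$\big|\mathbb E\,T-(\operatorname{tr}A\rho)^2\big|\le(4\sqrt2+4)\eta_0 .$$

The resulting error $O(\sqrt{\eta_0})$ is unavoidable. The state $\sqrt{1-\eta_0}\,|0\rangle+i\sqrt{\eta_0}\,|1\rangle$ has $\langle Y\rangle=2\sqrt{\eta_0(1-\eta_0)}$, while the real part of its density matrix has $\langle Y\rangle=0$ and the same snapshot law.

### 3.2 Lower bounds

**Proposition 3.4.** *Let the noise be depolarizing. Suppose an estimator, given $A$ and $N$ full records, returns $|\langle A\rangle|$ within $\varepsilon$ with probability $3/4$ for all pure states and all $A\in\mathcal A_B$.*

*(i) If the evolutions are drawn independently from an orthogonal or a unitary 2-design, then $N\gtrsim p^{-2}\min\{B\varepsilon^{-2},d\}$.*

*(ii) If the evolutions are any orthogonal matrices, chosen independently of $A$ and of the outcomes, then $N\gtrsim p^{-2}\varepsilon^{-4}\sqrt{1-p+\varepsilon^2}$.*

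The proof is in Appendix B. Thus Theorem 3.2 is optimal for every 3-design when $d\ge B\varepsilon^{-2}$ and the depolarizing parameter is bounded away from $1$. Outside this range the Haar ensemble can do better.

## 4 Part II: The Haar Ensemble

**Setting 4.1.** Setting 3.1 with $U$ Haar distributed. Let $N_*$ be the least number of snapshots from which some estimator, given $A$, returns $|\langle A\rangle|$ within $\varepsilon$ with probability $3/4$, for all pure states and all $A\in\mathcal A_B$.

### 4.1 The minimax rate

**Theorem 4.2.** *With $\tau=\min\{1,\ 1-p+\varepsilon^2\sqrt d\}$,*

$$
N_*\asymp\frac1{p^2}\left[\min\Big\{\frac B{\varepsilon^2},\,d\Big\}+\frac{\sqrt\tau}{\varepsilon^4}\right]. \tag{2}
$$

The lower bound is proved in Appendix B. The upper bound needs a second estimator, constructed in Appendix A.

**Proposition 4.3.** $N_*\lesssim p^{-2}\big(d+\sqrt\tau\,\varepsilon^{-4}\big)$.

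If $\tau=1$, the better of Theorem 3.2 and Proposition 4.3 gives the upper bound in (2). If $\tau<1$, then $d\le\tau^2\varepsilon^{-4}\le\sqrt\tau\,\varepsilon^{-4}$, and Proposition 4.3 alone gives it.

The parameter $\tau$ has a simple meaning. For a nearly real state, snapshots almost orthogonal to $x$ are rare, so their distribution is very sensitive to $y$. Two backgrounds limit this sensitivity. One is the noise, of weight $1-p$. The other is a component of $y$ of weight $\varepsilon^2\sqrt d$, in a direction the data are too few to find. The parameter $\tau$ is their sum.

### 4.2 Three regimes

**(i) Moderate accuracy: the real basis costs only a constant.** If $B\ge\varepsilon^{-2}$ and $d\ge\varepsilon^{-4}$, the first term of (2) dominates. By Proposition 3.4(i), unitary shadows need as many copies up to a constant, whatever their post-processing.

**(ii) High accuracy without noise.** If $p=1$ and $\varepsilon\le d^{-1/4}$, then $N_*\asymp d^{1/4}\varepsilon^{-3}$, independently of $B$.

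**(iii) High accuracy with noise.** If $\varepsilon^2\sqrt d\le1-p$, then $N_*\asymp p^{-2}\sqrt{1-p}\,\varepsilon^{-4}$. In the guarantee of [4] for visible observables, noise only contributes the factor $p^{-2}$. For invisible observables it changes the exponent of $\varepsilon$.

## 5 Many-body case study: the spin chirality

The chirality $\chi=\mathbf S_1\cdot(\mathbf S_2\times\mathbf S_3)$ has eigenvalues $\pm\sqrt3/4$, each twice, and $0$ four times. Hence $4\chi/\sqrt3\in\mathcal A_4$.

The chiral ground state in [4] has $|\langle\chi\rangle|=\sqrt3/4$, so it is an eigenvector of $\chi$. Its conjugate has the opposite eigenvalue, and $S$ is the equal mixture of the two. Thus $\operatorname{tr}(\chi S)=0$, as found there, but $2\operatorname{tr}(\chi S\chi S)=3/16$. Theorem 3.2 recovers the magnitude $0.4330$ from the same snapshots.

On three sites of an $n$-qubit system, the top eigenvalue of $\chi$ has multiplicity $d/4$. Locality is then of no help to any real single-copy protocol.

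**Proposition 5.1.** *Let $A\in\mathcal A_d$ have eigenvalue $1$ with multiplicity $k$. Consider protocols that measure one copy at a time with real POVMs, chosen adaptively and with knowledge of $A$. Estimating $|\langle A\rangle|$ within $1/4$ with probability $3/4$ on all pure states requires $\Omega(\sqrt k)$ copies.*

*Proof.* Let $\Pi_+$ be the eigenprojector for $1$, so that $\Pi_-=\Pi_+^\top$ is the eigenprojector for $-1$. A Haar-random state in the range of $\Pi_+$ has $a=1$. One in the range of $\Pi_++\Pi_-$ has $\mathbb E\,a^2=1/(2k+1)$. A successful protocol therefore separates these two priors by total variation at least $\frac12-\frac4{2k+1}$.

Refine each POVM into real rank-one elements, and consider a transcript with elements $v_1v_1^\top,\dots,v_Nv_N^\top$. Under the Haar prior on the range of a rank-$r$ projector $\Pi$, its probability is

$$
\frac{\operatorname{per}(v_i^\top\Pi v_j)_{i,j}}{r(r+1)\cdots(r+N-1)}\ \ge\ \Big(1-\frac{N^2}{2r}\Big)\prod_i\frac{v_i^\top\Pi v_i}r .
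$$

Here we used that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [12]. The last product is the transcript probability for the state $\Pi/r$. It is the same for both priors, because $v^\top\Pi_-v=v^\top\Pi_+v$ for real $v$. The total variation is therefore at most $N^2/(2k)$. ∎

## 6 Discussion

On pure states, the visible space describes what linear post-processing can extract from real snapshots. The snapshots themselves lose only the distinction between $\psi$ and $\bar\psi$, and (2) gives the cost of the remainder. Since the measurement is unchanged, the same data keep the variance advantage of [2, 4] for symmetric observables.

Two questions remain open.

1. **Real Cliffords at weak noise.** Proposition 4.3 uses the Haar measure beyond its third moment. We do not know the optimal rate for the real Clifford ensemble at $p=1$.
2. **Other real measurements.** Proposition 3.4(ii) covers all non-adaptive orthogonal evolutions but lacks the factor $d^{1/4}$. We do not know whether another non-adaptive ensemble can remove that factor.

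## Appendix A: Proof of Proposition 4.3

Let $L$ be a sufficiently large absolute constant. No implied constant below depends on $L$. We use five batches of $m=\lceil Lp^{-2}(d+\sqrt\tau\varepsilon^{-4})\rceil$ snapshots, and put $s=1/(p^2m)$. Then

$$
s\le\frac{\varepsilon^4}{L\sqrt\tau},\qquad sd\le\frac{\tau^{3/2}}L,\qquad \max\{\varepsilon^2,1-p\}\le\tau . \tag{3}
$$

The middle inequality is immediate if $\tau=1$, and otherwise follows from $d\varepsilon^4\le\tau^2$.

### A.1 Two linear estimators

Multiply $v$ by an independent radius whose square is $\chi^2_{d+2}$ distributed. By Lemma 2.2, the resulting vector $g$ has density $(g^\top\sigma g)\varphi(g)$, where $\varphi$ is the standard Gaussian density.

Fix a unit vector $u$ and a threshold $t\in(0,1]$. Write

$$Q=I-uu^\top,\qquad \xi=u\cdot g,\qquad h=Qg,\qquad \ell=\operatorname{tr}(Q\sigma),\qquad \pi_t=\Pr\nolimits_\varphi[\xi^2\le t]\asymp\sqrt t ,$$

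and define

$$
G=\frac1p\Big[\frac{gg^\top-I}2-\frac{1-p}dI\Big],\qquad
H=\frac1p\Big[\frac{\mathbf 1\{\xi^2\le t\}}{\pi_t}\,\frac{hh^\top-Q}2-\frac{1-p}dQ\Big].
$$

A bar denotes the mean over a batch, and a subscript the batch used.

**Lemma A.1.** *We have $\mathbb E\,G=S$ and $\mathbb E\,H=QSQ$. With $V=(t+\ell)/\sqrt t$, every real matrix $X$ satisfies*

$$\operatorname{Var}[\operatorname{tr}X\bar G]\lesssim s\|X\|_2^2,\qquad \operatorname{Var}[\operatorname{tr}X\bar H]\lesssim sV\|X\|_2^2 .$$

*Each of the following holds with probability at least $0.99$:*

$$\|\bar G-S\|_\infty\lesssim\sqrt{sd},\qquad \|\bar H-QSQ\|_\infty\lesssim\sqrt{sdV}+sd/\sqrt t .$$

*Proof.* Wick's formula gives $\mathbb E_\varphi[(g^\top\sigma g)(gg^\top-I)]=2\sigma$, so $\mathbb E\,G=S$. For $H$, write

$$g^\top\sigma g=(1-\ell)\xi^2+2\xi\,u^\top\sigma h+h^\top\sigma h. \tag{4}$$

Under $\varphi$, the variables $\xi$ and $h$ are independent. Integrate (4) against $\mathbf 1\{\xi^2\le t\}(hh^\top-Q)$. The first term vanishes because $hh^\top-Q$ is centred, and the second because it is odd in $\xi$. The third gives $2\pi_tQ\sigma Q$. Hence $\mathbb E\,H=QSQ$.

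Let $\|X\|_2\le1$ and $W=\frac12\operatorname{tr}[X(hh^\top-Q)]$, so that $\mathbb E_\varphi W^2\le\frac12$. A Gaussian polynomial of degree two satisfies $\|W\|_{L^q}\le(q-1)\|W\|_{L^2}$ for $q\ge2$ [13, Theorem 5.10]. Thus $(\mathbb E_\varphi W^{2k})^{1/2}\le(2e)^kk!$. Also $\mathbb E_\varphi(h^\top\sigma h)^2\le3\ell^2$. By (4) and Cauchy–Schwarz,

$$
\mathbb E\,\big|\mathbf 1\{\xi^2\le t\}W/\pi_t\big|^k\le\pi_t^{1-k}\,(t+\sqrt3\,\ell)\,(2e)^kk!\qquad(k\ge2). \tag{5}
$$

The case $k=2$ is the variance bound.

Bernstein's inequality [14, Theorem 2.10] states the following. If $\mathbb E|Y|^k\le\frac12k!\,V_0b_0^{k-2}$ for all $k\ge2$, then a mean of $m$ independent copies deviates from $\mathbb E\,Y$ by more than $\sqrt{2V_0r/m}+b_0r/m$ with probability at most $2e^{-r}$. By (5) it applies with $V_0\lesssim V$ and $b_0\lesssim t^{-1/2}$.

Take $X=cc^\top$, with $c$ in a $\frac14$-net of the sphere of size at most $9^d$, and $r=d\ln9+\ln200$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. This gives the bound on $\bar H$.

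For $G$, repeat the argument without the indicator, replacing $\pi_t$ and $t+\ell$ by $1$, and use $sd\le1$. ∎

### A.2 The expectation value as a ratio

For $z\perp u$ with $|z|\le1$, put

$$\omega(z)=(u\cdot x)(z\cdot y)-(u\cdot y)(z\cdot x),\qquad K_z=uz^\top-zu^\top .$$

By (1), every real antisymmetric $J$ satisfies $F(J,z):=(Su)^\top JSz=\omega(z)\,x^\top Jy$. In particular,

$$
F(K,z)=\tfrac12\,\omega(z)\,a,\qquad F(K_z,z)=\omega(z)^2=(u^\top Su)(z^\top Sz)-(u^\top Sz)^2 . \tag{6}
$$

So $|a|=2|F(K,z)|/\sqrt{F(K_z,z)}$ whenever $\omega(z)\ne0$. The first three batches choose $u$, $t$ and two candidates for $z$. The last two estimate $F$.

### A.3 The estimator

In each step we condition on the success of the earlier ones. Put $\theta=\tau+\lambda\le\frac32$.

**Step 1: the vector $u$ and the first candidate.** Let $u$ be a uniformly random unit top eigenvector of $\bar G_1$, with eigenvalue $\hat\lambda$. With probability $0.99$, the matrix $Z=\bar G_1-S$ has norm at most some $\eta\asymp\sqrt{sd}$. By (3), we have $\eta^2\le\tau/144$ for large $L$.

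Fix a plane $\mathcal P$ containing $x$ and $y$, and write $u=u_{\mathcal P}+w$ with $w\perp\mathcal P$. From $Su=\hat\lambda u-Zu$ and $\hat\lambda\ge1-\lambda-\eta\ge\frac5{12}$ we obtain

$$
|QSu|\le\eta,\qquad u^\top Su\ge\tfrac13,\qquad |w|\le3\eta\le\tfrac14,\qquad \lambda\le1-u^\top Su\le4\lambda+9\eta^2 . \tag{7}
$$

The last inequality is trivial if $\lambda>\frac14$. Otherwise $\hat\lambda I-S\succeq\frac5{12}I$ on $x^\perp$, so the component of $u$ in $x^\perp$ has norm at most $3\eta$. Then $u^\top Su\ge(1-\lambda)(1-9\eta^2)$, as required.

Since $\ell=p(1-u^\top Su)+(1-p)(1-1/d)$, it follows that

$$\lambda\le\ell\le4\theta. \tag{8}$$

Take $z_1=K^\top u$, which is orthogonal to $u$. The vector $r=(u\cdot x)y-(u\cdot y)x$ depends only on $u_{\mathcal P}$ and has norm at most $1$. Expanding $u_{\mathcal P}$ in an orthonormal basis along $x$ and $y$ gives

$$\omega(z_1)=u^\top Kr=\tfrac12|u_{\mathcal P}|^2a+w^\top Kr .$$

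The law of $u$ is invariant under the orthogonal maps fixing $\mathcal P$ pointwise. Given $u_{\mathcal P}$, the direction of $w$ is therefore uniform, and

$$\mathbb E\big[(w^\top Kr)^2\,\mathbf 1\{|w|\le3\eta\}\big]\le\frac{9\eta^2}{d-2}\lesssim s\le\frac{\varepsilon^3}L .$$

Outside a further event of probability $0.01$, we have $|w^\top Kr|\le\varepsilon/12$. Since $|u_{\mathcal P}|^2\ge\frac23$,

$$|a|\le3|\omega(z_1)|+\varepsilon/4. \tag{9}$$

**Step 2: the threshold.** Let $f$ be the fraction of the second batch with $\xi^2\le\tau$. By (4) and (8),

$$\mathbb E f\asymp\sqrt\tau\,\big((1-\ell)\tau+\ell\big)\asymp\sqrt\tau\,\theta ,$$

because $(1-\ell)\tau+\ell$ lies between $\max\{\tau,\ell\}$ and $\tau+\ell$. By (3), $m\,\mathbb Ef\gtrsim m\tau^{3/2}\ge L$. Chebyshev's inequality then puts $f$ within a factor of two of its mean with probability $0.99$.

Set $t=\min\{1,f/\sqrt\tau\}$, or output $0$ if $f=0$. On the successful event, $t\asymp\theta$ and $V\lesssim\sqrt\theta$.

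**Step 3: the second candidate.** Let $z_2$ be a unit top eigenvector of $\bar H_3$ restricted to $u^\perp$. By Lemma A.1 and (3), with probability $0.99$,

$$\|\bar H_3-QSQ\|_\infty\lesssim\sqrt{sd\sqrt\theta}+sd/\sqrt\theta\lesssim\theta/\sqrt L .$$

Suppose $\lambda\ge\tau$. Then this error is at most $\lambda/8$ for large $L$. The plane $\mathcal P$ contains a unit vector orthogonal to $u$, and $S\succeq\lambda I$ on $\mathcal P$. Hence $z_2^\top Sz_2\ge3\lambda/4$, and (6) and (7) give

$$\omega(z_2)^2\ge\lambda/4-\eta^2\ge\lambda/8\qquad\text{if }\lambda\ge\tau . \tag{10}$$

**Step 4: the numerator and denominator.** For $z\in\{z_1,z_2\}$ and $J\in\{K,K_z\}$, we have $\|J\|_\infty\le1$. Set

$$\hat F(J,z)=(\bar G_4u)^\top J\,\big[(u^\top\bar G_5z)\,u+\bar H_5z\big].$$

The two outer vectors are $Su+e$ and $Sz+e'$, with independent centred errors. By Lemma A.1, every fixed vector $c$ satisfies

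$$\mathbb E(c\cdot e)^2\lesssim s|c|^2,\qquad \mathbb E(c\cdot e')^2\lesssim s\big((c\cdot u)^2+\sqrt\theta\,|c|^2\big).$$

We bound the three terms of $\hat F-F=e^\top JSz+(Su)^\top Je'+e^\top Je'$ in mean square.

- Since $|Sz|^2\le z^\top Sz\le1-u^\top Su\le4\theta$, the first is $\lesssim s\theta$.
- Antisymmetry gives $|(Su)^\top Ju|=|(QSu)^\top Ju|\le\eta$, so the second is $\lesssim s(\eta^2+\sqrt\theta)$.
- Conditioning on $e$ shows that the third is $\lesssim s(s+sd\sqrt\theta)$.

By (3), each is $\lesssim s\sqrt\theta$. With probability $0.99$, all four estimates therefore have error at most

$$\nu\asymp s^{1/2}\theta^{1/4}\lesssim L^{-1/2}\varepsilon^2(\theta/\tau)^{1/4}.$$

Let $\omega_*=\max_j|\omega(z_j)|$. If $\lambda<\tau$, then $\theta/\tau\le2$. Otherwise (10) and $\tau\ge\varepsilon^2$ give $(\theta/\tau)^{1/4}\lesssim\sqrt{\lambda/\tau}\lesssim\omega_*/\varepsilon$. In both cases, for large $L$,

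$$\nu\le\tfrac1{300}\,\varepsilon\max\{\varepsilon,\omega_*\}. \tag{11}$$

**Step 5: the output.** Let $z$ be the candidate with the larger value of $\hat F(K_z,z)$, and call that value $D$. Then $|D-\omega_*^2|\le\nu$. Output $0$ if $D\le\varepsilon^2/64$, and $2|\hat F(K,z)|/\sqrt D$ otherwise.

In the first case (11) forces $\omega_*\le\varepsilon/4$, so $|a|\le\varepsilon$ by (9).

In the second case (11) forces $\omega_*\ge\varepsilon/10$. It follows that $\nu\le\varepsilon\omega_*/30$, that $D\ge\omega_*^2/4$, and by (9) that $|a|\le6\omega_*$. Moreover $\big|\sqrt D-|\omega(z)|\big|\le\nu/\sqrt D$. By (6),

$$
\left|\frac{2|\hat F(K,z)|}{\sqrt D}-|a|\right|\le\frac{2\nu}{\sqrt D}+\frac{|a|\nu}D\le\frac{28\nu}{\omega_*}\le\varepsilon .
$$

The total failure probability is at most $0.05$. ∎

## Appendix B: Proof of Proposition 3.4 and the lower bound in Theorem 4.2

By Lemma 2.2, we may take the noise to be depolarizing in Theorem 4.2 as well. Let $q_\psi$ be the law of one record and $q_0$ a reference law. If $P$ is the average of $q_\psi^{\otimes N}$ over a prior, then

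$$
1+\chi^2(P\,\|\,q_0^{\otimes N})=\mathbb E(1+\Gamma)^N\le\mathbb E\,e^{N\Gamma},\qquad
\Gamma=\int\frac{(q_\psi-q_0)(q_{\psi'}-q_0)}{q_0}, \tag{12}
$$

where $\psi,\psi'$ are independent draws from the prior.

Suppose two priors have values of $|a|$ more than $2\varepsilon$ apart. A successful estimator separates their mixtures by total variation at least $\frac12$. Since total variation is at most $\frac12\sqrt{\chi^2}$, the two divergences in (12) cannot both be below $\frac19$.

For independent uniform unit vectors $w,w'\in\mathbb R^k$, the bound $\mathbb E(w\cdot w')^{2j}\le(2j-1)!!\,k^{-j}$ gives

$$\mathbb E\,e^{r(w\cdot w')^2}\le(1-2r/k)^{-1/2}\qquad(0\le r<k/2). \tag{13}$$

### B.1 The first term of (2), and Proposition 3.4(i)

Let $k=\min\{\lfloor B/2\rfloor,d/4\}\ge B/4$. Split $\mathbb R^d=\mathbb R^k\oplus\mathbb R^k\oplus\mathbb R^{d-2k}$ and let $K(x_1,x_2,x_3)=(x_2,-x_1,0)$, so that $A\in\mathcal A_B$. For $c\in\{0,2\varepsilon\}$, take

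$$x=(\sqrt c\,w,\ 0,\ \sqrt{1-2c}\,\tilde w),\qquad y=(0,\ \sqrt c\,w,\ 0),$$

with $w,\tilde w$ independent uniform unit vectors. Then $a=2c\in\{0,4\varepsilon\}$.

Let $q_0$ be the law for the state $I/d$. For orthogonal and unitary 2-designs respectively,

$$\Gamma=\frac{2dp^2}{d+2}\Big(\operatorname{tr}SS'-\frac1d\Big),\qquad \Gamma=\frac{dp^2}{d+1}\Big(|\langle\psi|\psi'\rangle|^2-\frac1d\Big).$$

Since $x\cdot y'=y\cdot x'=0$, both are at most

$$2p^2\big[(x\cdot x')^2+(y\cdot y')^2\big]\le p^2\big[24\varepsilon^2(w\cdot w')^2+4(\tilde w\cdot\tilde w')^2\big].$$

By (12) and (13),

$$1+\chi^2\le(1-48Np^2\varepsilon^2/k)^{-1/2}\,(1-16Np^2/d)^{-1/2}$$

whenever both brackets are positive. Hence $N\gtrsim p^{-2}\min\{B\varepsilon^{-2},d\}$.

### B.2 The second term of (2)

Let $e_1,\dots,e_d$ be the standard basis and $K=e_1e_2^\top-e_2e_1^\top$. Fix $\lambda\in(0,\frac12]$, and consider the states $\psi=\sqrt{1-\lambda}\,e_1+iy$ with $y\perp e_1$ and $|y|^2=\lambda$.

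We use the notation of Appendix A.1 with $u=e_1$. The independent radius does not affect $\Gamma$. Let $q_0$ be the law for the mixed state $(1-\lambda)e_1e_1^\top+\lambda Q/(d-1)$. Then $q_0=\Phi\varphi$, where $\Phi$ depends only on $\xi$ and $|h|$, and

$$\Phi\ge\frac p2\,\xi^2+\frac\gamma d\,|h|^2,\qquad \gamma=1-p+p\lambda\ge\max\{\lambda,1-p\}.$$

Moreover $q_\psi-q_0=p\,(h^\top\Delta h)\,\varphi$, where $\Delta=yy^\top-\lambda Q/(d-1)$ is traceless. Averaging over the direction of $h$ gives

$$
\Gamma=\Lambda\operatorname{tr}(\Delta\Delta')\le\Lambda\,(y\cdot y')^2,\qquad
\Lambda=\frac{2p^2}{d^2-1}\,\mathbb E_\varphi\frac{|h|^4}\Phi\lesssim\frac{p^2}{\sqrt\gamma}. \tag{14}
$$

To verify the last bound for $p\ge\frac12$, use $\mathbb E_\varphi(\xi^2/4+r)^{-1}\le\sqrt{2\pi/r}$ with $r=\gamma|h|^2/d$, followed by $\mathbb E_\varphi|h|^3\le d^{3/2}$. For $p<\frac12$, use $\Phi\ge|h|^2/(2d)$.

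Now choose $\lambda=\min\{\frac12,4\varepsilon^2\sqrt d\}$, so that $\tau\le1-p+2\lambda\le3\gamma$. For $c\in\{0,2\varepsilon\}$, take

$$y=c\,e_2+\sqrt{\lambda-c^2}\;w,$$

with $w$ a uniform unit vector in the span of $e_3,\dots,e_d$. Then $a=2c\sqrt{1-\lambda}$ is either $0$ or at least $2\sqrt2\,\varepsilon$.

For both priors, $(y\cdot y')^2\le32\varepsilon^4+2\lambda^2(w\cdot w')^2$ and $\lambda^2\le32\varepsilon^4(d-2)$. By (12)–(14),

$$1+\chi^2\le e^{32N\Lambda\varepsilon^4}\,(1-128N\Lambda\varepsilon^4)^{-1/2}$$

whenever the bracket is positive. Hence $N\gtrsim(\Lambda\varepsilon^4)^{-1}\gtrsim p^{-2}\sqrt\tau\,\varepsilon^{-4}$. Together with Appendix B.1, this completes the proof of Theorem 4.2.

### B.3 Proposition 3.4(ii)

In Appendix B.2, take instead $\lambda=4\varepsilon^2$ and the two states with $y=2\varepsilon e_2$ and $y=2\varepsilon e_3$. Their values of $|a|$ differ by more than $2\varepsilon$.

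The squared Hellinger distance $\int(\sqrt q-\sqrt{q'})^2$ is at most $\chi^2(q\|q')$. By (14) and the triangle inequality through $q_0$, the Haar snapshot laws of the two states have squared Hellinger distance

$$\mathfrak h^2\le4\Lambda\lambda^2\lesssim\frac{p^2\varepsilon^4}{\sqrt{1-p+\varepsilon^2}} .$$

Rotate both states and the observable by a Haar-random $R\in\mathbb O(d)$. Whatever the $i$th evolution $U_i$ is, $U_iR$ is Haar distributed. The squared Hellinger distance of the $i$th outcome therefore averages to $\mathfrak h^2$.

Conditional on the evolutions, the outcomes are independent and these squared distances are subadditive. So for some $R$ the two full experiments have squared Hellinger distance at most $N\mathfrak h^2$. Total variation is at most the Hellinger distance, and success requires $N\mathfrak h^2\ge\frac14$. ∎
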